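# Deciding Whether a Decomposition Survives an Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that keeps its knowledge in components needs to know, after an action, whether they can still be kept apart. Ponomaryov and Soutchanski gave sufficient conditions for this in the situation calculus. We study the decision problem itself, with components written in the logic of the theory and without new symbols. We first prove that decomposability of a finite theory over a given shared signature is undecidable in the description logics $\mathcal{ALCO}$ and $\mathcal{ALCH}$, in their extensions up to $\mathcal{SROIQ}$, and in two-variable logic with or without counting. We then consider local-effect actions whose constants are shared by the two components, in two-variable logic and in $\mathcal{ALCO}$ and $\mathcal{ALCIO}$ with the universal role. If the components share one fluent, it is undecidable whether the progression decomposes along the same signatures. This holds even for finite inseparable components and a fixed action that makes one ground atom true. If the components share no fluent, the problem is decidable, however the action couples them.

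## 1 Introduction

A theory is $\Delta$-decomposable if it is equivalent to a union of two theories that have only the symbols of $\Delta$ in common, each having some symbols of its own [16]. The notion does not depend on the axiomatization, so it can reveal components that no partition of the axioms would find. Ponomaryov and Soutchanski [17] brought it into reasoning about actions. They asked when a decomposition of an initial theory can be kept after progression, the operation that updates the theory with the effects of an action. For first-order local-effect theories, they proved that it can be kept if the components share no fluent and the successor state axioms are divided in a matching way. They also gave examples in which decomposability or inseparability is lost.

When these conditions fail, one would like to test whether the decomposition has survived anyway. The prospects for such a test have looked good. In logics with parallel interpolation [11], decomposability reduces to entailment [10,16], and the complexity results surveyed in [17] all find it no harder than entailment. However, progression speaks about named objects. Decidable logics used for it therefore tend to have nominals or to contain the two-variable fragment $\mathrm{FO}^2$ [6,7,14], and these logics lack interpolation. Konev et al. [10] already saw that nominals and role inclusions are obstacles to decomposition. To our knowledge, the decidability of decomposability in their presence has not been settled.

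Failure of interpolation need not cause undecidability. Artale et al. [1] proved that the existence of a Craig interpolant is decidable in $\mathcal{ALCO}$, $\mathcal{ALCH}$ and several extensions, and Jung and Wolter [9] proved the same for $\mathrm{FO}^2$. Known negative results concern stronger logics, such as $\mathrm{FO}^2$ with two equivalence relations [19], or different problems, such as conservative extensions [8].

We show that decomposability is undecidable already in $\mathcal{ALCO}$, $\mathcal{ALCH}$ and $\mathrm{FO}^2$ (Theorem 3.5). The proof covers the description logics from the first two up to $\mathcal{SROIQ}$, which underlies OWL 2 DL. It follows that no computable function bounds the size of the smallest components. As in [17], components must belong to the logic of the theory and may not use new symbols.

We then turn to the question of [17], in three logics closed under local-effect progression: $\mathcal{ALCO}^u$, $\mathcal{ALCIO}^u$ and $\mathrm{FO}^2$. The constants of the action are taken to be shared. The answer depends on whether a fluent is shared. With one shared fluent, survival of a decomposition is undecidable, even if the initial components are finite and inseparable (Theorem 4.1). With none, it is decidable, and the successor state axioms need not respect the components in any way (Theorem 4.3). The reason is that two independent interpolants suffice in the second case, whereas in the first two formulas have to be found jointly.

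Several ingredients come from earlier work. Our basic gadgets adapt the usual counterexamples to interpolation [1,5,9]. The idea that nominals or role inclusions in one model force elements of another model to be bisimilar is used in the lower bounds of [1]. Twisting edges to obtain indistinguishable structures is in the spirit of Cai, Fürer and Immerman [4]. What we add is the use of two indistinguishability relations, one for each component, whose alternation generates the rows of a grid.

Section 2 fixes the notation and recalls the results we use. Section 3 proves the undecidability of decomposability, and Section 4 treats forgetting and progression. Section 5 summarizes the results.

## 2 Background

### 2.1 Conventions and Notations

Signatures consist of unary predicates (*concept names*), binary predicates (*roles*) and constants. Equality is a logical symbol. The logic $\mathrm C^2$ is $\mathrm{FO}^2$ with counting quantifiers. Both allow constants unless we say otherwise. Whenever indices $i$ and $j$ occur together, $\{i,j\}=\{1,2\}$.

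We use standard description logic notation [2]. The letters $\mathcal H,\mathcal O,\mathcal I,\mathcal Q$ stand for role inclusions, nominals, inverse roles and qualified number restrictions, and $u$ is the universal role. A *concept*, with no logic specified, may use all these concept constructors and $\exists\rho.\mathsf{Self}$. A *role axiom* is any first-order sentence whose only non-logical symbols are roles. Thus every $\mathcal{SROIQ}$ axiom is a concept inclusion or a role axiom, up to equivalence. We write $C(c)$ for $\{c\}\sqsubseteq C$.

A *path* $\pi$ is a word of roles. The concepts $\exists\pi.C$ and $\forall\pi.C$ are the corresponding nested restrictions. For the empty path $\varepsilon$ both are $C$, and the only $\varepsilon$-successor of an element is the element itself.

### 2.2 Basic Facts about Decomposability and Interpolation

**Definition 2.1 (Decomposability and inseparability).** A *splitting* is a triple $(\Delta;\Sigma_1,\Sigma_2)$ of pairwise disjoint signatures. A theory $\mathcal T$ *decomposes along* it in a logic $\mathcal L$ if $\mathcal T\equiv\mathcal U_1\cup\mathcal U_2$ for some $\mathcal L$-theories $\mathcal U_i$ over $\Delta\cup\Sigma_i$. It is *$\Delta$-decomposable* if this holds for some partition of $\mathrm{sig}(\mathcal T)\setminus\Delta$ into nonempty sets $\Sigma_1,\Sigma_2$. Two theories are *$\Delta$-inseparable* if they entail the same $\mathcal L$-sentences over $\Delta$.

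Up to padding with tautologies, these are the definitions of [17]. All our logics are effectively presented fragments of first-order logic. By compactness, a decomposable finite theory has finite components, so decomposability is recursively enumerable (r.e.).

If $\mathcal L$ has parallel interpolation, then $\mathcal T$ decomposes along a splitting iff it follows from two copies of itself, one with $\Sigma_1$ renamed and one with $\Sigma_2$ renamed. This decides the problem for $\mathcal{ALC}$, $\mathcal{ALCI}$, $\mathcal{ALCQ}$ and $\mathcal{ALCQI}$ [10]. For logics without interpolation we use the following results.

**Fact 2.2 (Existence of interpolants and definitions).**

1. Let $\mathcal L$ be $\mathcal{ALCO}^u$ or $\mathcal{ALCIO}^u$. Given $\mathcal L$-concepts $C_1,C_2$, one can decide in 2ExpTime whether some $\mathcal L$-concept $E$ over their common symbols satisfies $\models C_1\sqsubseteq E$ and $\models E\sqsubseteq C_2$ [1].
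2. The corresponding problem for $\mathrm{FO}^2$ sentences without constants is decidable [9].
3. Given an $\mathcal{ALCO}^u$ TBox $\mathcal O$, an $\mathcal{ALCO}^u$-concept $C$ and a signature $\Sigma$, it is 2ExpTime-hard to decide whether $\mathcal O\models C\equiv E$ for some $\mathcal{ALCO}^u$-concept $E$ over $\Sigma$. There is no such $E$ iff some $\Sigma$-bisimulation between two models of $\mathcal O$, total on both and respecting the constants in $\Sigma$, links an element of $C$ to an element of $\neg C$ [1].

### 2.3 Basics of Forgetting and Progression

We follow Reiter's situation calculus [18]. An initial theory and its progression [13] each describe a single situation, so we suppress the situation argument of fluents in them.

Let $\alpha$ be a ground action of a local-effect theory. It can change only a finite set $\Omega$ of ground fluent atoms, whose arguments are constants of $\alpha$. For $\omega\in\Omega$, let $\Phi_\omega$ be the right-hand side of the successor state axiom, instantiated for $\omega$ and $\alpha$, with action terms eliminated by the unique name axioms. The *successor* of a structure gives each $\omega\in\Omega$ the old truth value of $\Phi_\omega$ and changes nothing else.

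The models of the progression $\mathtt{prog}(\mathcal D,\alpha)$ are the successors of the models of $\mathcal D$. The models of $\mathtt{forget}(\mathcal D,\Omega)$ are the structures that differ from a model of $\mathcal D$ at most on $\Omega$ [12].

Put $\mathfrak L=\{\mathcal{ALCO}^u,\mathcal{ALCIO}^u,\mathrm{FO}^2\}$. In these logics sentences are closed under Boolean operations, and we identify a finite theory with its conjunction. For $\nu:\Omega\to\{0,1\}$, let $\varphi[\nu]$ say that $\varphi$ holds after the atoms of $\Omega$ are reset, in a fixed order, as $\nu$ prescribes. Then, as in [12,15],

$$\mathtt{forget}(\mathcal D,\Omega)\equiv\bigvee_\nu\mathcal D[\nu],\qquad \mathtt{prog}(\mathcal D,\alpha)\equiv\bigvee_\nu\Big(\mathcal D[\nu]\wedge\bigwedge_{\omega\in\Omega}(\omega\leftrightarrow\Phi_\omega[\nu])\Big).\tag{$\dagger$}$$

Each logic in $\mathfrak L$ is effectively closed under resetting an atom [6,14]. In $\mathrm{FO}^2$ this is a case distinction on equalities. In the description logics, resetting $A(a)$ replaces $A$ by $A\sqcup\{a\}$ or by $A\sqcap\neg\{a\}$. Resetting $\rho(a,b)$ replaces $\exists\rho.C$ by
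$$\exists\rho.C\sqcup(\{a\}\sqcap\exists u.(\{b\}\sqcap C))\quad\text{or by}\quad(\neg\{a\}\sqcap\exists\rho.C)\sqcup\exists\rho.(\neg\{b\}\sqcap C),$$
and treats $\rho^-$ symmetrically.

**Definition 2.3 (Survival problem).** Let $\mathcal L\in\mathfrak L$. An instance consists of a splitting $(\Delta;\Sigma_1,\Sigma_2)$, finite $\mathcal L$-theories $\mathcal D_i$ over $\Delta\cup\Sigma_i$, and a ground local-effect action $\alpha$. The constants of $\alpha$ belong to $\Delta$, and the $\Phi_\omega$ are given as $\mathcal L$-sentences over $\Delta\cup\Sigma_1\cup\Sigma_2$. The question is whether $\mathtt{prog}(\mathcal D_1\cup\mathcal D_2,\alpha)$ decomposes in $\mathcal L$ along the same splitting.

The preservation theorem of [17] also places the constants of the action in the shared signature of the progression.

## 3 Properties of Decomposition without Interpolation

The reduction rests on two effects, which can be seen in a small example.

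**Example 3.1 (Two effects of missing interpolants).** Let one component be $\{A\sqsubseteq\exists t.\top,\ t\sqsubseteq z,\ t\sqsubseteq z'\}$ and the other $\{B\sqsubseteq\forall z.X\sqcap\forall z'.\neg X\}$. They share only $z$ and $z'$, and together they entail $A\sqcap B\sqsubseteq\bot$. So a decomposed theory can constrain the private symbols of both sides jointly.

Next, suppose that the second component had to say, without using $t$, that an element has a common $z$- and $z'$-successor. It can only approximate this. For any finite set of its own concepts, it can say that some $z$-successor and some $z'$-successor agree on that set. A model of all these approximations may have two distinct successors that look the same to the second component but different to the first.

We reduce from tiling. A *tile system* consists of a finite set $W$ and relations $\mathit{Hor},\mathit{Ver}\subseteq W^2$. It *tiles* a region of $\mathbb Z^2$ if the points can be given tiles so that horizontal neighbours are related by $\mathit{Hor}$ and vertical neighbours by $\mathit{Ver}$. The set of systems that do not tile the plane is r.e.-complete [3]. By compactness, such a system fails to tile some finite square.

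Add a blank tile $\square$. Put $\mathit{Hor}^+=\mathit{Hor}\cup\{(\square,\square)\}$ and $\mathit{Ver}^+=\mathit{Ver}\cup(\{\square\}\times W)$. A *label* is a triple $d=(h,w,w')$ with $h\in\mathbb Z_4$ and $(w,w')\in\mathit{Hor}^+$. We write $h(d)=h$. A label describes two adjacent tiles, the left one lying in a column congruent to $h$ modulo 4.

- $\Lambda_i$ is the set of labels with $h\equiv i\pmod 2$.
- Two labels *overlap* if they are $(h-1,w^-,w)$ and $(h,w,w^+)$, in either order.
- The label $(h,v,v')$ *lies on* $(h,w,w')$ if $(w,v),(w',v')\in\mathit{Ver}^+$.

For every label $d$ take a concept name $A_d$, and put $G_i=\bigsqcup_{d\in\Lambda_i}A_d$.

We build two versions of a pair of TBoxes $\mathcal T_1,\mathcal T_2$: version O in $\mathcal{ALCO}$ and version H in $\mathcal{ALCH}$. They differ only in the following paths, concepts and role inclusions.

| | Version O | Version H |
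|---|---|---|
| paths $\lambda$ and $\sigma_i$ | $\varepsilon$ and $s_is_is_i$ | $r$ and $s_i$ |
| paths $\kappa$ and $\mu$ | $\varepsilon$ and $zzz$ | $z$ and $z'$ |
| $\mathit{Meet}_i$ | $\bigsqcup_{l=0}^3(\{o_{i,l}\}\sqcap\exists\sigma_j.\{o_{i,l}\})$ | $\exists t_i.\top$, with $t_i\sqsubseteq r$ and $t_i\sqsubseteq s_j$ in $\mathcal T_i$ |
| $\mathit{Join}_d$, for $d\in\Lambda_1$ | $\{n_d\}\sqcap\exists\mu.\{n_d\}$ | $\exists t.\top$, with $t\sqsubseteq z$ and $t\sqsubseteq z'$ in $\mathcal T_1$ |

In both versions, an element of $\mathit{Meet}_i$ has a common $\lambda$- and $\sigma_j$-successor. An element of $\mathit{Join}_d$ has a common $\kappa$- and $\mu$-successor, so it does not belong to
$$\mathit{Apart}=(\forall\kappa.X\sqcap\forall\mu.\neg X)\sqcup(\forall\kappa.\neg X\sqcap\forall\mu.X).$$

The TBox $\mathcal T_i$ contains the following inclusions, where $d,d'$ range over $\Lambda_i$:

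$$\begin{aligned}
&(1)&& P_i\sqsubseteq\mathit{Start}\sqcap\exists r.\top\sqcap\forall r.G_i\\
&(2)&& A_d\sqcap A_{d'}\sqsubseteq\bot\quad\text{for }d\ne d'\\
&(3)&& A_d\sqsubseteq\exists r.\top\sqcap\forall r.\textstyle\bigsqcup\{A_{d'}\mid d'\text{ lies on }d\}\\
&(4)&& A_d\sqsubseteq\forall\sigma_i.G_i\sqcap\forall\sigma_j.\textstyle\bigsqcup\{A_{d'}\mid h(d')=h(d)+2\}\\
&(5)&& \mathit{Start}\sqsubseteq P_i\sqcup\forall r.K_i\\
&(6)&& K_i\sqsubseteq\mathit{Meet}_i\sqcap\forall\sigma_1.K_i\sqcap\forall\sigma_2.K_i .
\end{aligned}$$

In addition, for every $d\in\Lambda_1$ and every $e\in\Lambda_2$ that does not overlap $d$, we include

$$\begin{aligned}
&(7)&& A_d\sqsubseteq\exists q_d.\mathit{Join}_d&&\text{in }\mathcal T_1,\\
&(8)&& A_e\sqsubseteq\forall q_d.\mathit{Apart}&&\text{in }\mathcal T_2 .
\end{aligned}$$

The signature $\Delta$ consists of $\mathit{Start},r,s_1,s_2,z$, the roles $q_d$ for $d\in\Lambda_1$ and, in version H, the role $z'$. Let $\Sigma_i=\mathrm{sig}(\mathcal T_i)\setminus\Delta$. These three signatures form a splitting.

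We will add one axiom that crosses the splitting, $P_1\sqcap P_2\sqsubseteq\bot$. The first proposition shows that, if there is no tiling, this axiom can be replaced by one consequence on each side.

**Proposition 3.2 (Components in the absence of a tiling).** Suppose the tile system does not tile the plane. In both versions there are $\mathcal{ALC}$-concepts $C_i$ over $\Delta\cup\Sigma_i$ such that $\mathcal T_1\cup\mathcal T_2$ entails
$$P_i\sqcap\neg P_j\sqsubseteq C_i\quad(i=1,2)\qquad\text{and}\qquad P_1\sqcap P_2\sqcap C_1\sqcap C_2\sqsubseteq\bot .$$

*Proof.* Choose $N$ such that the $N\times N$ square cannot be tiled. We work in an arbitrary model of $\mathcal T_1\cup\mathcal T_2$.

1\) Call an element of $G_1\sqcap G_2$ a *cell*. By (2), it has exactly one label $d\in\Lambda_1$ and one label $e\in\Lambda_2$. These overlap, since otherwise (7) and (8) give an element of $\mathit{Join}_d\sqcap\mathit{Apart}$. Hence the two labels are $(h-1,w^-,w)$ and $(h,w,w^+)$ for unique $h$ and $w$. We call $h$ the *phase* and $w$ the *tile* of the cell.

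By (3), a cell with tile $w$ has an $r$-successor. Every such successor is a cell of the same phase, with a tile $v$ such that $(w,v)\in\mathit{Ver}^+$. In particular, $v\ne\square$. By (4), all $\sigma_1$- and $\sigma_2$-successors of a cell are cells.

2\) Write $x\sim_i^ny$ if $x$ and $y$ agree on all $\mathcal{ALC}$-concepts of role depth at most $n$ over $\{r\}\cup\{A_d\mid d\in\Lambda_i\}$. Up to equivalence there are finitely many such concepts. So there is a finite set $\Theta_i^n$ of them, independent of the model, whose nonempty members define the classes of $\sim_i^n$. If $x\sim_i^{n+1}y$, then $x$ and $y$ agree on $\exists r.\tau$ for all $\tau\in\Theta_i^n$. Thus every $r$-successor of one is $\sim_i^n$-equivalent to an $r$-successor of the other.

A *chain of length $k$ and depth $n$* is a sequence of cells $x_0,\dots,x_k$ with the following property for each $l<k$. If $x_l$ has phase $h$ and $i\equiv h\pmod2$, then $x_{l+1}$ has phase $h+1$ and $x_l\sim_i^nx_{l+1}$. These two cells have the same $\Lambda_i$-label $(h,w,w')$. Their tiles are therefore $w$ and $w'$, which are related by $\mathit{Hor}^+$.

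A chain of depth $n+1$ can be *lifted*. Given any $r$-successor $y_k$ of $x_k$, choose matching $r$-successors $y_{k-1},\dots,y_0$ of $x_{k-1},\dots,x_0$ in turn. This gives a chain of depth $n$. Lifting a chain of length $N$ and depth $N$ a total of $N$ times would give $N$ correctly tiled rows of $N+1$ non-blank tiles. Hence no such chain exists.

3\) Put
$$L_i^n=\bigsqcup_{\tau\in\Theta_i^n}(\exists\lambda.\tau\sqcap\exists\sigma_i.\tau).$$
Let $C_i$ be the conjunction of the concepts $\forall r.\forall\pi.L_i^n$, where $n\le2N$ and $\pi$ is a concatenation of fewer than $N$ paths from $\{\sigma_1,\sigma_2\}$. Every element of $\mathit{Meet}_j$ belongs to all $L_i^n$. So (1) in $\mathcal T_i$, together with (5) and (6) in $\mathcal T_j$, yields $P_i\sqcap\neg P_j\sqsubseteq C_i$.

4\) Suppose some element belongs to $P_1\sqcap P_2\sqcap C_1\sqcap C_2$. By (1), it has an $r$-successor $x$ that is a cell. We show that for each $k\le N$ there is a chain of length $k$ and depth $2N-k$ whose last cell is reached from $x$ by a concatenation of $k$ paths from $\{\sigma_1,\sigma_2\}$. For $k=N$ this contradicts part 2.

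For $k=0$ take $x$. Let $x_0,\dots,x_k$ be such a chain with $k<N$, and put $n=2N-k-1$. Let $h$ be the phase of $x_k$, and let $i\equiv h\pmod2$. By the choice of $C_i$, the cell $x_k$ belongs to $L_i^n$. So it has a $\lambda$-successor $y$ and a $\sigma_i$-successor $y'$ with $y\sim_i^ny'$.

There is a chain of length $k$ and depth $n$ ending in $y$, and $y$ has phase $h$. In version O this is the given chain, because $y=x_k$. In version H it is obtained by lifting.

The cell $y'$ has the same $\Lambda_i$-label as $y$, with first coordinate $h$. The $\Lambda_j$-label of $x_k$ has first coordinate $h-1$. By (4) in $\mathcal T_j$, that of $y'$ has first coordinate $h+1$. So $y'$ has phase $h+1$, and appending it gives the required chain. ∎

For the converse we need to change a structure without changing what one component can observe. Let $g$ be an automorphism of a structure $\mathcal N$ with $g^2=\mathrm{id}$, and let $\rho$ be a role. Let $E$ be a set of pairs of distinct elements such that $(x,y)\in E$ implies $(gx,y),(x,gy)\in E$.

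The *twist of $\rho$ on $E$ by $g$* is the structure $\mathcal N'$ in which, for $(x,y)\in E$, the atom $\rho(x,y)$ holds iff $\rho(x,gy)$ holds in $\mathcal N$. Everything else is unchanged. The twist is *clean* if, for all $(x,y)\in E$, no role of $\mathcal N$ holds of $(y,x)$ and no role other than $\rho$ holds of $(x,y)$.

**Lemma 3.3 (Invariance under twisting).** Every concept has the same extension in $\mathcal N$ and $\mathcal N'$. If the twist is clean, the two structures satisfy the same $\mathrm C^2$ sentences.

*Proof.* For concepts we use induction, noting that all extensions in $\mathcal N$ are $g$-invariant. Loops are unchanged, so only restrictions on $\rho$ and $\rho^-$ need attention. Fix $x$, and map $y$ to $gy$ if $(x,y)\in E$ and to itself otherwise. This is a bijection from the $\rho$-successors of $x$ in $\mathcal N'$ to those in $\mathcal N$, and it preserves $g$-invariant sets. Predecessors are treated in the same way, since $\rho(x,gy)$ and $\rho(gx,y)$ are equivalent in $\mathcal N$.

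For $\mathrm C^2$ we use induction on formulas with at most one free variable. Atoms of this kind keep their values, since loops are unchanged and $g$ fixes the constants. Consider $\exists^{\ge n}y\,\varphi(x,y)$. Here $\varphi$ is a Boolean combination of atoms containing both variables and of formulas with at most one free variable. Fix $x$. Put $p(y)=gy$ if $(x,y)\in E\cup E^{-1}$, and $p(y)=y$ otherwise. Then $p$ is a permutation that preserves $g$-invariant sets. Since the twist is clean, $(x,y)$ satisfies in $\mathcal N'$ the same two-variable atoms as $(x,p(y))$ does in $\mathcal N$. So $p$ matches the witnesses in the two structures. ∎

Call two structures *indistinguishable* over a signature if they satisfy the same $\mathrm C^2$ sentences over it (in version O) or the same concept inclusions over it (in version H).

**Proposition 3.4 (Three models from a tiling).** Suppose the tile system tiles the plane, and let $c$ be a new constant. In both versions, $\mathcal T_1\cup\mathcal T_2$ has models $\mathcal M,\mathcal M_1,\mathcal M_2$ such that:

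- $P_1=P_2=\{c\}$ in $\mathcal M$, while $P_i=\{c\}$ and $P_j=\varnothing$ in $\mathcal M_i$;
- $\mathcal M$ and $\mathcal M_i$ are indistinguishable over $\Delta\cup\Sigma_i\cup\{c\}$.

*Proof.* Parts 1 and 2 do not use the tiling.

1\) We define a structure $\mathcal B$ over $\Delta\cup\{c\}$. Let $g_i$ be the permutation of $\mathbb Z$ that exchanges $k$ and $k+1$ for every $k\equiv i\pmod2$. It induces a permutation of $\mathbb Z_4$. On $\mathbb Z_4$, the permutations $g_1$ and $g_2$ commute.

The *cells* of $\mathcal B$ are the points $(k,m)\in\mathbb Z^2$, of phase $k\bmod4$ and row $m$, and four *hubs*, one of each phase. The hubs form a row of their own. Let $g_i$ act on points through the first coordinate and on hubs through the phase. There is also an element $c$, with $\mathit{Start}=\{c\}$, and there are infinitely many isolated *spare* elements.

The role $r$ leads from $c$ to every hub, from each hub to every point of its phase, and from $(k,m)$ to $(k,m+1)$. The roles $s_i$ depend on the version.

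- In version O, for each hub $x$ and each $i$, add two elements and an $s_i$-path $x\to x^{i,1}\to x^{i,2}\to g_ix$.
- In version H, $s_i(x,y)$ holds iff $x,y$ are cells in different rows and $y$ has the phase of $g_ix$.

Finally, for each $d\in\Lambda_1$ and each set $U$ of cells, add a copy $\Gamma_{d,U}$ of the following gadget. Add $q_d$-edges from every cell of $U$ to every element of this copy.

- In version O, the gadget is $\mathbb Z_6$, with $z$-edges $l\to l+1$. Put $\gamma(l)=l+3$ and $X_0=\{0,1,2\}$.
- In version H, it is $\{0,1,2,3\}$, with $z=\{(0,2),(1,3)\}$ and $z'=\{(0,3),(1,2)\}$. Put $\gamma=(0\,1)(2\,3)$ and $X_0=\{2\}$.

In both cases $\gamma$ is an automorphism of the gadget, and $\mathit{Apart}$ holds throughout the gadget if $X$ is interpreted by $X_0$.

Extend $g\in\{g_1,g_2\}$ by sending $x^{i,l}$ to $(gx)^{i,l}$ and each element of $\Gamma_{d,U}$ to its copy in $\Gamma_{d,gU}$. Let it fix $c$ and the spare elements. Since $g_1$ and $g_2$ commute on phases, both become automorphisms of $\mathcal B$.

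2\) We need two kinds of twist. The *$i$-th link twist* is the twist of $s_i$ by $g_i$ on the following set.

- In version O, take all pairs $(x^{i,2},y)$ with $x,y$ hubs. The twist is clean. After it, the $\sigma_i$-path from each hub returns to that hub.
- In version H, take all pairs of cells in different rows. After the twist, $s_i$ contains every $r$-edge between cells.

After this twist, $\mathcal T_j$ can be satisfied by the following *idle* interpretation of $\Sigma_j$. In version O, $K_j$ is the set of hubs and $o_{j,0},\dots,o_{j,3}$ name them. In version H, $K_j$ is the set of all cells and $t_j$ is the restriction of $r$ to cells. All other predicates of $\Sigma_j$ are empty, and its other constants name spare elements.

To *twist a gadget*, use the automorphism that is $\gamma$ on this gadget and the identity elsewhere.

- In version O, twist $z$ on $\{2,5\}\times\{0,3\}$. This is clean and turns the hexagon into two triangles.
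- In version H, twist $z'$ on $\{0,1\}\times\{2,3\}$. This makes $z'$ equal to $z$ on the gadget.

3\) Let $f$ be a tiling of the plane. Give the point $(k,m)$ the labels
$$(k-1,\ f(k-1,m),\ f(k,m))\quad\text{and}\quad(k,\ f(k,m),\ f(k+1,m)),$$
with first coordinates taken modulo 4. Give the hub of phase $h$ the labels $(h-1,\square,\square)$ and $(h,\square,\square)$. Let $U_d$ be the set of cells with label $d$. The map $g_i$ preserves $\Lambda_i$-labels and shifts the first coordinate of $\Lambda_j$-labels by 2. Call the finitely many gadgets $\Gamma_{d,U_d}$, $d\in\Lambda_1$, *special*.

Expand $\mathcal B$ to a structure $\mathcal B_2$ that interprets $\Sigma_2$. Put $P_2=\{c\}$ and $A_e=U_e$. Let $K_2$ and $t_2$ be empty, and let the $o_{2,l}$ name spare elements. Let $X$ be the union of the copies of $X_0$ in those gadgets $\Gamma_{d,U}$ for which some cell of $U$ has a $\Lambda_2$-label not overlapping $d$. Then $g_2$ is an automorphism of $\mathcal B_2$. Moreover, $X$ misses the special gadgets, because the two labels of a cell overlap.

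Obtain $\mathcal M$ from $\mathcal B_2$ by twisting all special gadgets and then interpreting $\Sigma_1$. Put $P_1=\{c\}$ and $A_d=U_d$. Let $K_1$ and $t_1$ be empty, and let the $o_{1,l}$ name spare elements. In version O, $n_d$ names the element $0$ of $\Gamma_{d,U_d}$. In version H, $t$ consists of the pairs $(0,2)$ of the special gadgets.

Axioms (1)–(3) hold in $\mathcal M$ by the choice of labels. Axiom (4) holds because each $\sigma_i$-successor of a cell $x$ is a cell with the phase of $g_ix$. Axioms (5) and (6) and the role inclusions are immediate, and the special gadgets witness (7). For (8), let a cell have a label $e\in\Lambda_2$ not overlapping $d$. Its $q_d$-successors lie in gadgets that carry $X_0$ and are therefore not twisted. They all satisfy $\mathit{Apart}$.

4\) The map $g_1$ fixes the special gadgets pointwise, so it is an automorphism of the reduct of $\mathcal M$ to $\Delta\cup\Sigma_1\cup\{c\}$. Apply the first link twist to this reduct and give $\Sigma_2$ its idle interpretation. This is $\mathcal M_1$. Likewise, apply the second link twist to $\mathcal B_2$ and give $\Sigma_1$ its idle interpretation. This is $\mathcal M_2$.

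By Lemma 3.3, $\mathcal M_1$ and $\mathcal M$ are indistinguishable over $\Delta\cup\Sigma_1\cup\{c\}$. By the same lemma, $\mathcal M_2$ and $\mathcal M$ are both indistinguishable from $\mathcal B_2$ over $\Delta\cup\Sigma_2\cup\{c\}$. Here the gadget twists are covered by the lemma because $X$ misses the special gadgets.

It follows that $\mathcal M_i$ satisfies the concept inclusions of $\mathcal T_i$. It satisfies the role inclusions of $\mathcal T_i$ because $t_i$ is empty and, for $i=1$, the gadgets are as in $\mathcal M$. It satisfies $\mathcal T_j$ by part 2. ∎

Definition 2.1 lets a $\Delta$-decomposition choose its own splitting. To finish the reduction, we must exclude all splittings other than the intended one.

**Theorem 3.5 (Undecidability of $\Delta$-decomposability).** Given a finite $\mathcal L$-theory and a signature $\Delta$, the question whether the theory is $\Delta$-decomposable in $\mathcal L$ is r.e.-complete, and hence undecidable, in each of the following cases:

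- $\mathcal L$ is a description logic that contains $\mathcal{ALCO}$ or $\mathcal{ALCH}$ and is contained in $\mathcal{SROIQ}$;
- $\mathcal L$ lies between $\mathcal{ALCO}$ and $\mathrm C^2$;
- $\mathcal L$ is $\mathrm{FO}^2$ or $\mathrm C^2$ without constants.

The same holds if the splitting is part of the input.

*Proof.* Use version H for the extensions of $\mathcal{ALCH}$ in the first case, and version O otherwise.

1\) Take a new concept name $Y$ and put $\Delta^\sharp=\Delta\cup\{Y\}$. For $a\in\Sigma_i$, let $\hat a$ be $a$, $\exists a.\top$ or $\{a\}$, according to whether $a$ is a concept name, a role or a constant. Let $Z_i$ be the conjunction of all these $\hat a$.

Form $\mathcal T_i^\sharp$ from $\mathcal T_i$ by replacing each concept inclusion $C\sqsubseteq D$ with $Y\sqcap C\sqsubseteq D$. Add $Y\sqsubseteq\forall\rho.Y$ for every role $\rho\in\Delta$, and add $\neg Y\sqcap Z_i\sqsubseteq\bot$. Put
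$$\mathcal T=\mathcal T_1^\sharp\cup\mathcal T_2^\sharp\cup\{Y\sqcap P_1\sqcap P_2\sqsubseteq\bot\}.$$
We show that $\mathcal T$ is $\Delta^\sharp$-decomposable iff the tile system does not tile the plane.

2\) Suppose there is no tiling. The proof of Proposition 3.2 applies concept inclusions only at elements reachable from its starting element by roles of $\Delta$. It therefore remains valid inside $Y$. So $\mathcal T$ is equivalent to the union of the theories $\mathcal T_i^\sharp\cup\{Y\sqcap P_i\sqsubseteq C_i\}$, $i=1,2$.

3\) Suppose that $\mathcal T\equiv\mathcal U_1\cup\mathcal U_2$, with $\mathcal U_k$ over $\Delta^\sharp\cup\Pi_k$, where $\Pi_1,\Pi_2$ are nonempty and partition $\Sigma_1\cup\Sigma_2$. We claim that no $\Sigma_i$ meets both $\Pi_1$ and $\Pi_2$.

For $\Pi\subseteq\Sigma_i$, define a structure $\mathcal N_\Pi$ on $\{0,1\}$. Its shared concept names are empty and its shared roles are total. A symbol of $\Pi$ is interpreted by $\{0\}$, $\{(0,0)\}$ or $0$, according to its kind. All other predicates are empty and all other constants name $1$. The only axiom that can fail is $\neg Y\sqcap Z_i\sqsubseteq\bot$, and it fails iff $\Pi=\Sigma_i$.

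If $\Sigma_i$ met both parts, both structures $\mathcal N_{\Sigma_i\cap\Pi_k}$ would be models of $\mathcal T$. But $\mathcal N_{\Sigma_i}$ agrees with the $k$-th of them on $\Delta^\sharp\cup\Pi_k$. It would then satisfy $\mathcal U_1\cup\mathcal U_2$, a contradiction. So we may assume that $\Pi_i=\Sigma_i$.

4\) Suppose in addition that there is a tiling. Take the models of Proposition 3.4, with $Y$ true everywhere. Then $\mathcal M_1$ and $\mathcal M_2$ satisfy $\mathcal T$, and $\mathcal M$ does not.

Let $\varphi\in\mathcal U_i$. If $\varphi$ is not a role axiom, it holds in $\mathcal M$ because it holds in $\mathcal M_i$. Suppose it is a role axiom. Emptying all concept names in $\mathcal M$ gives a model of $\mathcal T$ with the same roles, so again $\mathcal M\models\varphi$. Thus $\mathcal M\models\mathcal U_1\cup\mathcal U_2$, a contradiction.

5\) To avoid constants in $\mathrm{FO}^2$ and $\mathrm C^2$, replace each nominal by a private concept name $O$, with the axiom $\forall x\forall y\,(O(x)\wedge O(y)\to x=y)$. The concepts $\mathit{Meet}_i$ and $\mathit{Join}_d$ still force common successors, and the same structures serve as models. The rest of the proof is unchanged. ∎

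**Corollary 3.6 (Classification and size of components).** Among the sixteen logics obtained from $\mathcal{ALC}$ by adding any of $\mathcal H,\mathcal O,\mathcal I,\mathcal Q$, decomposability is decidable exactly in the four that have neither $\mathcal H$ nor $\mathcal O$. In the other twelve, and in $\mathrm{FO}^2$ and $\mathrm C^2$, no computable function of the size of a decomposable theory bounds the size of its smallest decomposition.

*Proof.* The four decidable cases are from [10]. In the other logics entailment is decidable, so a computable bound would allow an exhaustive search, contrary to Theorem 3.5. ∎

## 4 Properties of Forgetting and Progression

In the survival problem a decomposition is already known, and the action changes only finitely many atoms. We first show that this does not help if a fluent is shared. The result holds even when the initial components are finite and inseparable, the case that [17] regards as ideal. We use the shared atom as it is used there, in the example showing that forgetting does not distribute over a union.

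**Theorem 4.1 (Undecidability with one shared fluent).** For each $\mathcal L\in\mathfrak L$, the survival problem is r.e.-complete. This remains true under all of the following restrictions together:

- the two initial components are inseparable over their shared signature;
- there is only one fluent, a shared unary fluent $F$;
- the action is $\mathit{set}(c)$, with the successor state axiom
$$F(x,do(a,s))\leftrightarrow a=\mathit{set}(x)\vee F(x,s).$$

The same holds if progression is replaced by forgetting the atom $F(c)$.

*Proof.* Membership in r.e. follows from $(\dagger)$ and compactness. For hardness we use version O. To make the components inseparable, we give both of them a complete description of the structure $\mathcal B$ from Proposition 3.4. Recall that $\mathcal B$ does not depend on a tiling.

1\) Divide $\mathcal B$ into finitely many *sorts*. These are $\{c\}$, the hubs, the points, the spare elements, the four sets $\{x^{i,l}\mid x\text{ a hub}\}$, and the gadget sorts. The sort of an element of $\Gamma_{d,U}$ is determined by $d$, by whether $U$ contains none, some but not all, or all of the hubs, and by the same information for the points.

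Add a shared concept name for each sort. Sorts are preserved by $g_1$, $g_2$ and the maps $\gamma$, so Proposition 3.4 holds with these names added to $\Delta$.

By the *type* of a pair of distinct elements we mean the set of role atoms that hold between them. For any sorts $Q,Q'$ and any type, either every $x\in Q$ or no $x\in Q$ forms a pair of this type with some $y\in Q'$. For a gadget sort $Q$, this follows from the definition of the sort. On each other sort, the sort-preserving automorphisms of $\mathcal B$ act transitively: use $g_1$, $g_2$, the vertical shift of $\mathbb Z^2$ and the permutations of spare elements. Which alternative holds can be read off the construction.

Let $\theta$ say that the sorts are nonempty and partition the domain, and that the first sort and $\mathit{Start}$ both equal $\{c\}$. In $\mathrm{FO}^2$, let it also exclude loops and record the alternatives just described. In the description logics, let it instead contain whichever of $Q\sqsubseteq\exists\rho.Q'$ and $Q\sqsubseteq\forall\rho.\neg Q'$ holds in $\mathcal B$. Here $\rho$ ranges over the roles of $\Delta$, and over their inverses if $\mathcal L$ has them.

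Between any two models of $\theta$, the relation of having the same sort is a total bisimulation respecting $c$. In the case of $\mathrm{FO}^2$, it gives a winning strategy in the two-pebble game. So $\theta$ decides every $\mathcal L$-sentence over $\Delta$, $c$ and the sorts. By Lemma 3.3, it holds in all the twists of $\mathcal B$ used in Proposition 3.4.

2\) Let $\Delta'$ consist of $\Delta$, the sorts, $c$ and $F$. All predicates other than $F$ are static. Put
$$\mathcal D_1=\mathcal T_1\cup\{\theta,\ F\sqsubseteq\{c\},\ P_1(c)\to F(c)\},$$
$$\mathcal D_2=\mathcal T_2\cup\{\theta,\ F\sqsubseteq\{c\},\ P_2(c)\to\neg F(c)\}.$$

Over $\Delta'$, the theory $\{\theta,F\sqsubseteq\{c\}\}$ has exactly two completions in $\mathcal L$, one for each value of $F(c)$. Each $\mathcal D_i$ is consistent with both. Indeed, apply the $j$-th link twist to $\mathcal B$ and give $\Sigma_i$ its idle interpretation. Then $P_i$ is empty, and $F(c)$ may take either value. So both $\mathcal D_i$ have the same $\Delta'$-consequences as $\{\theta,F\sqsubseteq\{c\}\}$, and they are $\Delta'$-inseparable.

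3\) An initial value of $F(c)$ satisfying both implications exists iff $\neg(P_1(c)\wedge P_2(c))$. Hence the progression with respect to $\mathit{set}(c)$ is
$$\mathcal T_1\cup\mathcal T_2\cup\{\theta,\ F\equiv\{c\},\ \neg(P_1(c)\wedge P_2(c))\}.$$

If there is no tiling, Proposition 3.2 shows that it has the components
$$\mathcal T_i\cup\{\theta,\ F\equiv\{c\},\ P_i(c)\to C_i(c)\},\qquad i=1,2.$$
If there is a tiling, take the models of Proposition 3.4 with $F=\{c\}$. Each $\mathcal M_i$ satisfies the progression, so $\mathcal M$ satisfies all its $\mathcal L$-consequences over $\Delta'\cup\Sigma_i$. Since $\mathcal M$ does not satisfy the progression, there is no decomposition along $(\Delta';\Sigma_1,\Sigma_2)$.

For forgetting, replace $F\equiv\{c\}$ by $F\sqsubseteq\{c\}$ in the two displayed theories. ∎

Unique name axioms for objects do not affect this result, since distinct constants can name distinct elements in all the structures used in its proof.

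Now let $\Delta$ be *fluent-free*, that is, let it contain no fluent. The action may still read from both components and write to both. However, the affected atoms split as $\Omega=\Omega_1\cup\Omega_2$, where the atoms of $\Omega_i$ have their predicates in $\Sigma_i$. This allows the two components to be found separately.

**Proposition 4.2 (A criterion for fluent-free $\Delta$).** Consider an instance of the survival problem with fluent-free $\Delta$, and let $\mathcal D'$ be the progression. Then $\mathcal D'$ decomposes along the given splitting iff, for each $i=1,2$, there is an $\mathcal L$-sentence $\chi_i$ over $\Delta\cup\Sigma_i$ such that
$$\mathcal D'\models\chi_i\qquad\text{and}\qquad\chi_i\models\mathtt{forget}(\mathcal D',\Omega_i)\to\mathcal D'.\tag{$\ddagger$}$$
In that case, the sentences $\chi_i\wedge\mathtt{forget}(\mathcal D_i,\Omega_i)$ are components.

*Proof.* ($\Rightarrow$) Let $\mathcal D'\equiv\chi_1\wedge\chi_2$ be a decomposition into finite components. Changing atoms of $\Omega_i$ does not affect $\chi_j$. So $\mathtt{forget}(\mathcal D',\Omega_i)\models\chi_j$, which gives $(\ddagger)$.

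($\Leftarrow$) The proposed components have the right signatures, because the constants of the action are in $\Delta$. A model of $\mathcal D'$ differs only on $\Omega$ from a model of $\mathcal D_1\cup\mathcal D_2$, and $\mathcal D_i$ does not depend on $\Omega_j$. So $\mathcal D'$ entails both components.

Conversely, let $\mathcal M$ satisfy both. We can change $\Omega_1$ to satisfy $\mathcal D_1$ and, independently, change $\Omega_2$ to satisfy $\mathcal D_2$. The successor of the resulting structure is a model $\mathcal M^*$ of $\mathcal D'$ that differs from $\mathcal M$ only on $\Omega$.

Let $\mathcal N$ agree with $\mathcal M^*$ on $\Omega_2$ and with $\mathcal M$ elsewhere. Then $\mathcal N\models\chi_1$, and $\mathcal N$ differs from $\mathcal M^*$ only on $\Omega_1$. By $(\ddagger)$, $\mathcal N\models\mathcal D'$. Next, $\mathcal M\models\chi_2$, and $\mathcal M$ differs from $\mathcal N$ only on $\Omega_2$. By $(\ddagger)$ again, $\mathcal M\models\mathcal D'$. ∎

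**Theorem 4.3 (Decidability for fluent-free $\Delta$).** For each $\mathcal L\in\mathfrak L$, the survival problem with fluent-free $\Delta$ is decidable, and components can be computed when they exist. The same holds for a given finite sequence of such actions. For $\mathcal{ALCO}^u$, a single action and any fixed positive bound on $|\Omega|$, the problem is 2ExpTime-complete.

*Proof.* 1) By $(\dagger)$, the formula $\mathcal D'$ and the implication in $(\ddagger)$ are computable $\mathcal L$-sentences. Rename the symbols of $\Sigma_j$ in the implication, and pad both sentences so that their common signature is $\Delta\cup\Sigma_i$. Then $\chi_i$ is exactly a Craig interpolant.

In the description logics, a sentence can be written as a concept that holds everywhere or nowhere. If a concept $E$ interpolates between two such concepts, so does $\exists u.E$. Thus Fact 2.2(1) applies. In $\mathrm{FO}^2$, replace the constants by unary predicates. Conjoin the axioms saying that these are singletons to the first sentence, and add them as a hypothesis to the second. Interpolants translate in both directions, so Fact 2.2(2) applies.

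Once interpolants are known to exist, they can be found by enumeration. For a sequence of actions, iterate $(\dagger)$ and let $\Omega$ contain all affected atoms. The proof of Proposition 4.2 is unchanged.

2\) If $|\Omega|$ is bounded, the $\mathcal{ALCO}^u$ sentences above have polynomially many distinct subconcepts. Abbreviate these by new concept names, separately in the two sentences. Add the definitions as a conjunct of the first sentence and as a hypothesis of the second. This gives two instances of Fact 2.2(1) of polynomial size, and hence the upper bound.

3\) For the lower bound, take $\mathcal O$, $C$ and $\Sigma$ as in Fact 2.2(3). Choose a new constant $c$, a new role $v$ and new concept names $P,F$. For a concept $E$, obtain $E^\circ$ by restricting all quantification over $u$ to $\neg\{c\}$.

Let $\mathcal D_1$ say that no role edge enters $c$ and that no other constant names $c$. Let it contain $\neg\{c\}\sqcap E_1^\circ\sqsubseteq E_2^\circ$ for each inclusion $E_1\sqsubseteq E_2$ of $\mathcal O$, and also
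$$\{c\}\sqsubseteq\exists v.\top\sqcap\big((P\sqcap\forall v.C^\circ)\sqcup(\neg P\sqcap\forall v.\neg C^\circ)\big).$$
Deleting $c$ from a model of $\mathcal D_1$ leaves a model of $\mathcal O$, in which $E$ holds where $E^\circ$ held.

Put $\mathcal D_2=\{F\sqsubseteq\bot\}$, $\Delta=\Sigma\cup\{c,v\}$ and $\Sigma_2=\{F\}$. The remaining symbols form $\Sigma_1$. The only fluent is $F$, and the action makes $F(c)$ true if $P(c)$ holds. The progression is $\mathcal D_1\cup\{F\equiv\{c\}\sqcap P\}$.

If $E$ defines $C$ over $\Sigma$, then $\mathcal D_1$ and $\{F\equiv\{c\}\sqcap\exists v.E^\circ\}$ are components.

Otherwise, Fact 2.2(3) gives models $\mathcal I,\mathcal J$ of $\mathcal O$ with bisimilar elements $x\in C^{\mathcal I}$ and $y\notin C^{\mathcal J}$. Add $c$ to both, with a single $v$-edge to $x$ and to $y$, respectively. Put $F=\{c\}$ in both, $P=\{c\}$ in the first and $P=\varnothing$ in the second. The first structure satisfies the progression and the second does not.

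The two structures are bisimilar over $\Delta\cup\Sigma_2$, so the second satisfies all consequences of the progression over this signature. It also satisfies all consequences over $\Delta\cup\Sigma_1$, since emptying $F$ turns it into a model. Hence the progression does not decompose along the splitting. ∎

## 5 Summary and Future Work

The table collects the results. Theories are finite, and components are written in the logic of the theory without new symbols. In the survival problem, actions have local effects and their constants are shared.

| Problem | Condition | Result | Reference |
|---|---|---|---|
| $\Delta$-decomposability | $\mathcal{ALC}$ with any of $\mathcal I,\mathcal Q$ | decidable | [10] |
| $\Delta$-decomposability | from $\mathcal{ALCO}$ or $\mathcal{ALCH}$ to $\mathcal{SROIQ}$; $\mathrm{FO}^2$; $\mathrm C^2$ | r.e.-complete | Theorem 3.5 |
| Survival in $\mathcal L\in\mathfrak L$ | one shared fluent, even with inseparable components | r.e.-complete | Theorem 4.1 |
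| Survival in $\mathcal L\in\mathfrak L$ | no shared fluent | decidable | Theorem 4.3 |
| Survival in $\mathcal{ALCO}^u$ | no shared fluent, boundedly many affected atoms | 2ExpTime-complete | Theorem 4.3 |

Ponomaryov and Soutchanski introduced fluent-free signatures as a hypothesis of their preservation theorems. In the logics of $\mathfrak L$, the same hypothesis makes preservation decidable, and allowing a single shared fluent makes it undecidable.

The requirement that components stay in the given logic is essential to the negative results. With arbitrary first-order components, the renaming test of Section 2.2 applies. The components then exist whenever the test succeeds, but they may lie outside the decidable logic in which one wanted to reason.

Several questions remain. We have not determined the exact complexity of the fluent-free survival problem in $\mathrm{FO}^2$, or in the description logics when $|\Omega|$ is unbounded. Theorem 4.3 does not decide whether the new components can be chosen both finite and inseparable. It would also be useful to know whether the theorem extends to the normal and acyclic actions under which $\mathrm{FO}^2$ is closed [6].

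## References

1. A. Artale, J. C. Jung, A. Mazzullo, A. Ozaki, F. Wolter. Living without Beth and Craig: Definitions and interpolants in description and modal logics with nominals and role inclusions. *ACM Trans. Comput. Log.* 24(4), 2023. arXiv:2007.02736.
2. F. Baader, I. Horrocks, C. Lutz, U. Sattler. *An Introduction to Description Logic*. Cambridge University Press, 2017.
3. R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.* 66, 1966.
4. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12(4):389–410, 1992.
5. B. ten Cate, E. Franconi, İ. Seylan. Beth definability in expressive description logics. *J. Artif. Intell. Res.* 48:347–414, 2013.
6. J. Claßen, D. Liu. On the size complexity and decidability of first-order progression. In *IJCAI*, 2026. arXiv:2605.12691.
7. Y. Gu, M. Soutchanski. A description logic based situation calculus. *Ann. Math. Artif. Intell.* 58:3–83, 2010.
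8. J. C. Jung, C. Lutz, M. Martel, T. Schneider, F. Wolter. Conservative extensions in guarded and two-variable fragments. In *ICALP*, 2017.
9. J. C. Jung, F. Wolter. Living without Beth and Craig: Definitions and interpolants in the guarded and two-variable fragments. In *LICS*, 2021. arXiv:2007.01597.
10. B. Konev, C. Lutz, D. Ponomaryov, F. Wolter. Decomposing description logic ontologies. In *KR*, 2010.
11. G. Kourousias, D. Makinson. Parallel interpolation, splitting, and relevance in belief change. *J. Symb. Log.* 72(3):994–1002, 2007.
12. F. Lin, R. Reiter. Forget it! In *AAAI Fall Symposium on Relevance*, 154–159, 1994.
13. F. Lin, R. Reiter. How to progress a database. *Artif. Intell.* 92:131–167, 1997.
14. H. Liu, C. Lutz, M. Miličić, F. Wolter. Foundations of instance level updates in expressive description logics. *Artif. Intell.* 175(18):2170–2197, 2011.
15. Y. Liu, G. Lakemeyer. On first-order definability and computability of progression for local-effect actions and beyond. In *IJCAI*, 860–866, 2009.
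16. D. Ponomaryov. On decomposability in logical calculi. *Bulletin of the Novosibirsk Computing Center* 28:111–120, 2008.
17. D. Ponomaryov, M. Soutchanski. Progression of decomposed local-effect action theories. *ACM Trans. Comput. Log.* 18(2), 2017.
18. R. Reiter. *Knowledge in Action*. MIT Press, 2001.
19. F. Wolter, M. Zakharyaschev. Interpolant existence is undecidable for two-variable first-order logic with two equivalence relations. arXiv:2404.02683, 2024.
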